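# Generalized symmetry determines how many experiments linear-quadratic control needs under a linear structural prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon linear-quadratic control with positive definite weights is studied for systems of unknown order whose transfer matrix takes values in a known linear space of matrices. An integer $\mu$, the symmetry rank, is attached to this space; it equals one for externally symmetric systems. In continuous time, the least number of experiments that determine the optimal input stably is shown to lie between $\mu/2$ and $\mu+1$. The lower bound holds for every system whose output matrix has full row rank and for almost every initial state, however the experiments are designed. Thus, under linear priors, the only ways to determine the optimum from few experiments are to identify a few columns of the system and to exploit a generalized symmetry. A time-reversal algorithm that combines the two converges linearly. In discrete time, a limiting version of $\mu$ also gives the complexity of randomized approximate methods, up to a logarithmic factor when the gain bound and relative accuracy are fixed.

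## 1 Introduction

Consider the optimal control problem

$$
\begin{array}{rl}
\underset{u}{\text{minimize}} & J(u)=\frac12\int_0^{t_f} \big(y'Qy+u'Ru\big)\,dt\\[2pt]
\text{subject to} & \dot x=Ax+Bu,\quad y=Cx+Du,\quad x(0)=x_0,
\end{array}\tag{1}
$$

with $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and an unknown model of unknown order. The indirect approach identifies the system first, which takes $m$ step experiments. A direct method can hope to use far fewer.

Taghavian, Dörfler and Johansson [1] gave such a method for *externally symmetric* systems, whose transfer matrix satisfies $\Sigma_eG'(s)=G(s)\Sigma_e$ for a known signature matrix $\Sigma_e$. One time-reversed experiment then reproduces the costate equation. At the optimum, two experiments verify Pontryagin's conditions, whatever the value of $m$.

This raises the converse question. Is symmetry one device among many for avoiding identification, or is it essentially the only one? We answer this for all prior knowledge that consists of homogeneous linear relations, with constant coefficients, among the entries of $G(s)$.

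### 1.1 State-of-the-art

**1.1.1 Measuring the costate.** Reversed-time experiments for scalar systems are established in iterative learning control [2]. For multivariable systems, the exact adjoint has been implemented with $pm$ experiments [3], and a random unbiased estimate with one [4]. Beyond reciprocity, a fixed similarity between a system and its transpose is known to suffice for physical adjoint computation [5,6]. These results are sufficient conditions.

**1.1.2 Lower bounds.** Without prior structure, data that are informative for the optimal state feedback must identify the system, apart from a degenerate case [7]. Informativity with structural priors has been studied for stability and controllability [8]. For unstructured static matrices, least squares without the transpose needs a number of products proportional to the dimension [9,10], and spectral restrictions are treated in [11]. We know of no earlier result that characterizes, among all linear structures, those for which few experiments suffice.

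### 1.2 Contributions

Let $G(s)$ take values in a known subspace $\mathcal V\subset\mathbb R^{p\times m}$. Its symmetry rank $\mu$ is the least $a+b$ such that

$$
M'=\sum_{j=1}^bL_jMK_j\qquad\text{for all }M\in\mathcal V\text{ that vanish on }a\text{ fixed vectors.}
$$

**1.2.1 Necessity of symmetry.** The optimal input of (1) is determined by $\mu+1$ experiments. For generic tasks it is not determined by fewer than $\mu/2$ (Theorem 2). The lower bound covers adaptive, random and closed-loop experiments, and even an experimenter who knows the answer and only wants to certify it.

**1.2.2 Learning algorithm.** Every such identity gives a linearly convergent extension of the algorithm in [1] (Theorem 3). It is unbiased under independent zero-mean noise, provided the noise in its step experiments has a square-integrable derivative (Theorem 4).

**1.2.3 Randomized methods.** In discrete time, recovering half of the achievable cost reduction in expectation, for all systems within a given gain bound, takes between $\Omega(\underline\mu/\log 2m)$ and $O(\underline\mu+1)$ experiments. Here $\underline\mu$ is a limiting version of $\mu$ (Theorem 5).

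**1.2.4 Size of the prior.** Among square structures with $\mu=1$, the largest are exactly the symmetric ones, up to an input transformation. No structure with bounded gains $L_j,K_j$ and $a=o(m)$ is asymptotically larger (Proposition 3).

Several ideas are borrowed. Differentiating a pointwise decomposition at a generic point is the device used to compare tensor ranks in [12]. The convolution field is a local version of Mikusiński's [13]. The Gaussian treatment of adaptive measurements is standard in information-based complexity [14].

### 1.3 Notation

A prime denotes transposition. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the norm of $\mathcal L_2(0,t_f)$ or an operator norm. The space $H^1$ consists of the signals with derivative in $\mathcal L_2$. Convolution is $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)d\tau$, the unit step is $\mathbf 1$, and time reversal is $\mathcal Ju(t)=u(t_f-t)$.

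## 2 Preliminaries

The output in (1) is $y=\mathcal Gu+d$, where $\mathcal G$ is convolution with the impulse response and $d(t)=Ce^{At}x_0$. Let $\mathcal G^{\mathsf T}$ be convolution with the transposed impulse response. Then $\mathcal G^*=\mathcal J\mathcal G^{\mathsf T}\mathcal J$, and the optimal pair is characterized by

$$
Ru^\star+\mathcal G^*Qy^\star=0,\qquad y^\star=\mathcal Gu^\star+d. \tag{2}
$$

Both signals are smooth, since they are linear functions of the solution of Pontryagin's linear differential equations.

### 2.1 Germs of signals

Identify two continuous real functions on $[0,\infty)$ if they agree near $0$. These germs form a commutative ring under convolution. We use two classical results for continuous functions [13].

- *Titchmarsh's theorem.* If $f*g=0$ on $[0,c]$, then $f=0$ on some $[0,c_1]$ and $g=0$ on some $[0,c_2]$ with $c_1+c_2\ge c$.
- *The bounded moment theorem.* If $\int_0^ce^{nt}f(t)dt$ is bounded over $n\in\mathbb N$, then $f=0$ on $[0,c]$.

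By the first, the ring of germs has no zero divisors. Its field of fractions $\mathbb F$ contains $\mathbb R$.

**Proposition 1.** *The field $\mathbb F$ is contained in a real closed field.*

*Proof.* By the Artin–Schreier theorem, it suffices to show that a sum of squares vanishes only if each term does. After clearing denominators, suppose $\sum_if_i*f_i=0$ on $[0,c]$. Let $F_i$ be the Laplace transform of $f_i$ restricted to $[0,c]$. For real $\sigma\to+\infty$ we have $\sum_iF_i(\sigma)^2=O(e^{-c\sigma})$, so $F_i(\sigma)=O(e^{-c\sigma/2})$. Hence $\int_0^{c/2}e^{\sigma\tau}f_i(c/2-\tau)d\tau$ is bounded, and $f_i=0$ on $[0,c/2]$. ∎

### 2.2 Semialgebraic sets

We use the following standard facts [15,16].

- **(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** A semialgebraic function on an open set is $C^1$ outside a relatively closed null set. In a semialgebraic family of functions of one variable, the number of continuous monotone pieces is uniformly bounded.
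- **(S3)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- **(S4)** Sets defined by first-order formulas are semialgebraic. A first-order sentence with real coefficients that holds in $\mathbb R$ holds in every real closed field containing $\mathbb R$.

### 2.3 Problem statement

**Assumption 1.** $Q\succ0$, $R\succ0$, $0<t_f<\infty$, and a subspace $\mathcal V\subset\mathbb R^{p\times m}$ is known such that $D\in\mathcal V$ and $Ce^{At}B\in\mathcal V$ for all $t$.

A finite-order system with this property is called *structured*. Stability is not assumed.

The free response $d$ is regarded as known; recording it takes one run, which we do not count. An *experiment* is a run on $[0,t_f]$ from rest or from $x_0$. Whether or not feedback is used, it yields a pair $(v,\mathcal Gv)$ with $v\in\mathcal L_2$.

**Definition 1.** The inputs $v_1,\dots,v_N$ are *informative* if the following holds. Whenever structured systems $\mathcal G_k$, with free response $d$, satisfy

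$$
\|(\mathcal G_k-\mathcal G)v_j\|\to0,\qquad j=1,\dots,N,
$$

their optimal inputs converge to $u^\star$ in $\mathcal L_2$. The least possible $N$ is denoted by $N^\star$.

This is informativity in the sense of [7], required to survive vanishing measurement errors. The requirement matters because an exact record can identify a finite-order system by analytic continuation.

## 3 Generalized symmetric systems

**Definition 2.** The space $\mathcal V$ is *$(a,b)$-symmetric* if there are $X=[\xi_1\ \cdots\ \xi_a]\in\mathbb R^{m\times a}$ and $L_j,K_j\in\mathbb R^{m\times p}$ such that

$$
M'=\sum_{j=1}^bL_jMK_j\qquad\text{for all }M\in\mathcal V\text{ with }MX=0. \tag{3}
$$

The *symmetry rank* $\mu$ is the least value of $a+b$. The *border symmetry rank* $\underline\mu\le\mu$ is the least $k$ such that, for every $\delta>0$, some identity (3) with $a+b\le k$ holds up to an error of norm at most $\delta|M|$.

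External symmetry is the case $a=0$, $b=1$, $L_1=K_1=\Sigma_e$. Full identification is the case $X=I$, $b=0$. When $a=0$, identity (3) says that $b+1$ copies of the system can be wired with constant gains into the symmetric system $\begin{bmatrix}0&G\\ G'&0\end{bmatrix}$.

A linear map on $\mathcal V$ that vanishes whenever $MX=0$ factors through $MX$. So (3) is equivalent to the existence of linear maps $\Phi_l:\mathbb R^p\to\mathbb R^{m\times p}$ with

$$
M'=\sum_{j=1}^bL_jMK_j+\sum_{l=1}^a\Phi_l(M\xi_l)\qquad\text{for all }M\in\mathcal V. \tag{4}
$$

In the approximate case, (4) holds with the same error bound $\delta|M|$, by orthogonal projection onto $\{M\in\mathcal V:MX=0\}$.

We compare (3) with a property in which the test vectors may depend on the task in an arbitrary way. For a field $\mathbb K\supset\mathbb R$ and $\eta\in\mathbb K^p$, consider the statement

$$
P_k(\eta):\quad \exists X\in\mathbb K^{m\times k}\ \ \forall M\in\mathcal V\otimes\mathbb K:\quad MX=0\ \Longrightarrow\ M'\eta=0 .
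$$

Let $r\le m$ be the least $k$ such that $P_k$ holds over $\mathbb R$ on some nonempty open set.

**Lemma 1.** *Fix $k$ and an open cube $\mathcal U\subset\mathbb R^p$. There is a constant $c$ with the following property for every $\delta\ge0$. Suppose that each $\eta\in\mathcal U$ admits an $X\in\mathbb R^{m\times k}$ such that*

$$
|M'\eta|\le\delta|M|\qquad\text{for all }M\in\mathcal V\text{ with }MX=0 .
$$

*Then an identity (3) with $a=b=k$ holds up to an error $c\delta|M|$.*

*Proof.* Given $\eta$ and $X=[\xi_1\cdots\xi_k]$, let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $\{MX=0\}$. The map $M\mapsto(M-\Pi M)'\eta$ factors through $MX$. Hence there are $L_j\in\mathbb R^{m\times p}$ such that

$$
E(M):=M'\eta-\sum_{j=1}^kL_jM\xi_j\quad\text{satisfies}\quad|E(M)|\le\delta|M|\quad\text{on }\mathcal V. \tag{5}
$$

By (S1), choose $\xi_j$ and $L_j$ as semialgebraic functions of $(\delta,\eta)$, wherever (5) is solvable.

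Fix $\delta$ as in the hypothesis. Let $e(\eta)$ be an entry of $E$ in orthonormal bases, so that $|e|\le\delta$. By (S2), $e$ has a bounded number of monotone pieces on each segment parallel to an axis, and the bound does not depend on $\delta$. Therefore $\int_{\mathcal U}|\partial e/\partial\eta_i|\,d\eta=O(\delta)$ for every $i$. It follows that there is a point $\eta_0$ at which all $\xi_j,L_j$ are differentiable and all these partial derivatives are $O(\delta)$.

Differentiating (5) at $\eta_0$ in a direction $v$ gives

$$
\Big|M'v-\sum_jL_j(\eta_0)\,M\,(\partial_v\xi_j)-\sum_j(\partial_vL_j)\,M\xi_j(\eta_0)\Big|=O(\delta)\,|M|\,|v| .
$$

The second sum vanishes when $MX(\eta_0)=0$. Take $X=X(\eta_0)$ and $L_j=L_j(\eta_0)$, and let $K_j$ be the Jacobian of $\xi_j$ at $\eta_0$. ∎

**Theorem 1.** *Every subspace $\mathcal V$ satisfies $r\le\mu\le2r$.*

*Proof.* If (3) holds, then $[X,\ K_1\eta,\dots,K_b\eta]$ witnesses $P_{a+b}(\eta)$ for every $\eta$. The other inequality is Lemma 1 with $\delta=0$. ∎

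## 4 Main results

We first show how (4) is implemented on the system. Let $h_l=\mathcal G(\xi_l\mathbf 1)$ be the response to a step in direction $\xi_l$.

**Lemma 2.** *Let Assumption 1 and (4) hold. For every $w\in\mathcal L_2$,*

$$
\mathcal G^{\mathsf T}w=\sum_{j=1}^bL_j\mathcal GK_jw+\sum_{l=1}^a\frac{d}{dt}\big(\Phi_l(h_l)*w\big). \tag{6}
$$

*Proof.* Apply (4) to $D$ and to $Ce^{At}B$. Then use $h_l(0)=D\xi_l$ and $\dot h_l=Ce^{At}B\xi_l$. ∎

For the converse we must pass from signals to matrices. This is not automatic, because one input can excite different channels at different times and frequencies. The next lemma shows that each experiment nevertheless counts as one vector over $\mathbb F$.

**Lemma 3.** *Let Assumption 1 hold, let $v_1,\dots,v_N$ be informative, and put $w^\star=\mathcal JQy^\star$. Then the germ of $w^\star$ satisfies $P_N$ over every field containing $\mathbb F$.*

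*Proof.* Let $\Delta:[0,t_f]\to\mathcal V$ be continuous with $\Delta*v_j=0$ on $[0,t_f]$ for all $j$. Write $\mathcal D$ for convolution with $\Delta$. We first show that

$$
\Delta'*w^\star=0\quad\text{on }[0,t_f]. \tag{7}
$$

Approximate $\Delta$ uniformly by polynomials with values in $\mathcal V$. These are impulse responses of structured systems $\mathcal D_k$. For any real $\theta$, the systems $\mathcal G+\theta\mathcal D_k$, with the added part initially at rest, satisfy the hypothesis of Definition 1.

The optimal input depends continuously on the system in operator norm. So $u^\star$ is optimal for $\mathcal G+\theta\mathcal D$, and

$$
Ru^\star+(\mathcal G+\theta\mathcal D)^*Q\,(y^\star+\theta\mathcal Du^\star)=0\qquad\text{for all }\theta .
$$

The coefficient of $\theta^2$ gives $\mathcal Du^\star=0$, because $Q\succ0$. The coefficient of $\theta$ then gives $\mathcal D^*Qy^\star=0$, which is (7).

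Now let $X\in\mathbb F^{m\times N}$ have as columns the germs of $\mathbf 1*v_j$, and let $M\in\mathcal V\otimes\mathbb F$ satisfy $MX=0$. Clear denominators and multiply by the germ $\mathbf 1$. This turns $M$ into a continuous $\mathcal V$-valued function $\Delta_0$ with $\Delta_0(0)=0$ and $\Delta_0*v_j=0$ on $[0,c]$, for some $c\in(0,t_f]$. Delay it to the end of the horizon:

$$
\Delta(t)=\begin{cases}0,&t<t_f-c,\\ \Delta_0(t-t_f+c),&t\ge t_f-c.\end{cases}
$$

Then $\Delta*v_j=0$ on all of $[0,t_f]$. By (7), $\Delta_0'*w^\star=0$ on $[0,c]$, so $M'w^\star=0$ in $\mathbb F^m$.

For this $X$, the implication $MX=0\Rightarrow M'w^\star=0$ is a rank condition on a linear system. It is therefore preserved under field extension. ∎

We can now prove the main theorem.

**Theorem 2.** *Let Assumption 1 hold.*

1. *$N^\star\le\mu+1$.*
2. *There is a nonzero polynomial $\pi$ on $\mathbb R^p$, depending only on $\mathcal V$, such that*
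$$
N^\star\ge r\ge\mu/2\qquad\text{whenever}\qquad\pi\big(Qy^\star(t_f)\big)\ne0 .
$$
*If $C$ has full row rank, this condition holds for all $x_0$ outside a set of measure zero.*

*Proof.* (1) Take (4) with $a+b=\mu$. Use the inputs $u^\star$, $K_jw^\star$ and $\xi_l\mathbf 1$. Let $\mathcal G_k=\mathcal G+\mathcal D_k$ be as in Definition 1.

For a smooth $w$ we have $\frac d{dt}(H*w)=H(\cdot)w(0)+H*\dot w$, which is continuous in $H\in\mathcal L_2$. Applying (6) to $\mathcal D_k$ therefore gives $\mathcal D_k^*Qy^\star\to0$. By (2), the optimal input $u_k^\star$ of $\mathcal G_k$ satisfies

$$
u^\star-u_k^\star=(R+\mathcal G_k^*Q\mathcal G_k)^{-1}\big(\mathcal D_k^*Qy^\star+\mathcal G_k^*Q\,\mathcal D_ku^\star\big).
$$

The operators $(R+\mathcal G_k^*Q\mathcal G_k)^{-1}$ and $(R+\mathcal G_k^*Q\mathcal G_k)^{-1}\mathcal G_k^*Q^{1/2}$ have norms at most $\|R^{-1}\|$ and $\frac12\|R^{-1/2}\|$. Since $\mathcal D_ku^\star\to0$, we obtain $u_k^\star\to u^\star$.

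(2) If $r=0$, take $\pi=1$. Otherwise, the set of real $\eta$ satisfying $P_{r-1}$ is semialgebraic, has empty interior, contains $0$ and is invariant under scaling. By (S3) it lies in the zero set of a nonzero polynomial, and hence in that of each homogeneous component. Let $\pi$ be a nonzero component, of degree $n\ge1$. By (S4), the sentence

$$
\forall\eta:\quad P_{r-1}(\eta)\ \Longrightarrow\ \pi(\eta)=0
$$

holds in the real closed field of Proposition 1.

Suppose that $N\le r-1$ inputs are informative. Lemma 3 then gives $\pi(w^\star)=0$ in $\mathbb F$, where products are convolutions. But $w^\star$ is continuous with $w^\star(0)=Qy^\star(t_f)$, so

$$
\pi(w^\star)(t)=\pi\big(Qy^\star(t_f)\big)\frac{t^{n-1}}{(n-1)!}+o(t^{n-1}),\qquad t\downarrow0 .
$$

Hence $\pi(Qy^\star(t_f))=0$. Together with Theorem 1, this proves the lower bound.

Finally, the costate vanishes at $t_f$. Thus $Ru^\star(t_f)=-D'Qy^\star(t_f)$, and

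$$
y^\star(t_f)=(I+DR^{-1}D'Q)^{-1}Cx^\star(t_f).
$$

The linear map $x_0\mapsto x^\star(t_f)$ is injective, because Pontryagin's equations with zero terminal state and costate have only the zero solution. If $C$ has full row rank, then $x_0\mapsto Qy^\star(t_f)$ is onto. Its composition with $\pi$ is therefore a nonzero polynomial. ∎

**Remark 1 (Converse to [1]).** Suppose that $N$ experiments determine the optimum of a single structured system for a single generic task. By Lemma 1, the whole class $\mathcal V$ is then $(N,N)$-symmetric.

**Remark 2 (Nominal models).** Lemma 3 uses only small $\theta$. The lower bound therefore persists when the system is known to within any positive error in operator norm.

**Remark 3 (Identification).** Suppose $Np<\dim\mathcal V$, or suppose $\mathcal V$ contains all symmetric matrices and $N<m$. Then $MX=0$ has a nonzero solution in $\mathcal V\otimes\mathbb F$. The construction in Lemma 3 gives a nonzero perturbation that the experiments do not detect, so they do not identify the system stably.

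The inputs in part 1 of Theorem 2 depend on the unknown optimum. The following algorithm finds them, given an identity (4).

> **Algorithm 1.**
> 1. Apply the steps $\xi_l\mathbf 1$ from rest and record $h_l$, $l=1,\dots,a$. Set $u_0=0$ and $k=0$.
> 2. Apply $u_k$ from $x_0$, record $y_k$, and set $w_k=\mathcal JQy_k$.
> 3. Apply $K_jw_k$ from rest, $j=1,\dots,b$, and compute $\mathcal G^{\mathsf T}w_k$ from (6).
> 4. Set $u_{k+1}=(1-\alpha_k)u_k-\alpha_kR^{-1}\mathcal J\mathcal G^{\mathsf T}w_k$. Increase $k$ and return to step 2.

For externally symmetric systems this is the iteration of [1], with variable step sizes.

**Theorem 3.** *Let Assumption 1 and (4) hold, and let $\gamma>0$ satisfy $\|Q^{1/2}\mathcal GR^{-1/2}\|\le\gamma$. For $\varepsilon\in(0,1)$ put*

$$
n(\varepsilon)=\Big\lceil\tfrac14\sqrt{1+\gamma^2}\,\ln(4/\varepsilon)\Big\rceil .
$$

*Let the step sizes be the reciprocals of the $n(\varepsilon)$ Chebyshev nodes of $[1,1+\gamma^2]$. After $a+(b+1)n(\varepsilon)$ experiments, Algorithm 1 returns an input $u$ with*

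$$
J(u)-J(u^\star)\le\varepsilon\big(J(0)-J(u^\star)\big).
$$

*Proof.* By (2) and Lemma 2, the error $e_k=u_k-u^\star$ obeys

$$
e_{k+1}=(\mathcal I-\alpha_k\mathcal H)e_k,\qquad\mathcal H=\mathcal I+R^{-1}\mathcal G^*Q\mathcal G. \tag{8}
$$

The operator $\mathcal H$ is self-adjoint for $\langle\cdot,R\,\cdot\rangle$, with spectrum in $[1,1+\gamma^2]$. Also $J(u_k)-J(u^\star)=\frac12\langle e_k,R\mathcal He_k\rangle$. The classical Chebyshev bound states that $\prod_{k<n}|1-\alpha_k\lambda|\le2\exp(-2n/\sqrt{1+\gamma^2})$ on this interval. Squaring it gives the claim. ∎

### 4.1 Measurement noise

**Assumption 2.** Each recorded output contains additive zero-mean noise, independent between runs, with uniformly bounded second moment in $\mathcal L_2$. The step experiments are repeated in every iteration, and their noise has uniformly bounded second moment in $H^1$.

**Theorem 4.** *Let the hypotheses on the system in Theorem 3 and Assumption 2 hold. For any deterministic step sizes, the noisy iterates satisfy $\mathbb E\tilde u_k=u_k$. If $\alpha_k=1/(k+k_0)$ with $k_0\ge\max\{2,1+\gamma^2\}$, then $\mathbb E\|\tilde u_k-u^\star\|^2=O(1/k)$.*

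*Proof.* See Appendix A.1.

## 5 Extension to randomized and approximate methods

Theorem 2 concerns determining $u^\star$ to arbitrary precision. One might hope that a randomized method with a modest goal can do without symmetry. We rule this out in discrete time.

Fix an integer $t_f\ge0$, weights $Q,R\succ0$ and $\gamma>0$. Consider the systems

$$
y(t)=\sum_{\tau=0}^tg(\tau)u(t-\tau)+d(t),\qquad t=0,\dots,t_f,
$$

with $g(\tau)\in\mathcal V$ and $\|Q^{1/2}\mathcal GR^{-1/2}\|\le\gamma$. The integral in (1) becomes a sum, and $d$ is an arbitrary known sequence. A method may choose each input sample from its random seed and all earlier measurements, which are exact.

For $\varepsilon\in(0,1)$, let $N(\varepsilon)$ be the least number of experiments with which some method returns an input $\hat u$ satisfying

$$
\mathbb EJ(\hat u)-J(u^\star)\le\varepsilon\big(J(0)-J(u^\star)\big) \tag{9}
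$$

for every such system and every $d$.

**Theorem 5.** *With $\ell=1+\lfloor\ln m/\ln(1/\varepsilon)\rfloor$,*

$$
\frac{\underline\mu}{2\ell}\ \le\ N(\varepsilon)\ \le\ 1+(\underline\mu+1)\,n(\varepsilon/2).
$$

*In particular, $N(\varepsilon)\ge\underline\mu/2$ when $\varepsilon<1/m$.*

*Proof.* Invertible changes of input and output coordinates preserve $\underline\mu$, so we take $Q=I$ and $R=I$.

*Upper bound.* Apply a uniformly random unit input $v$ and compute $c=\langle d,\mathcal Gv\rangle=\langle\nabla J(0),v\rangle$. If $c=0$, then almost surely $u^\star=0$, and we return $0$. Otherwise,

$$
J(0)-J(u^\star)\ge\frac{c^2}{2(1+\gamma^2)}>0 .
$$

Run the iteration of Theorem 3 for accuracy $\varepsilon/2$. Use unit pulses in place of steps, and an identity (4) with $a+b\le\underline\mu$ and tolerance $\delta$. As $\delta\to0$, the iterates tend to the exact ones uniformly over all admissible $\mathcal G$. So $\delta$ can be chosen, from known quantities, to make the additional cost at most $\varepsilon c^2/(4(1+\gamma^2))$. This gives (9).

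*Lower bound.* Let a method satisfy (9) with $N$ experiments, and fix $\eta\in\mathbb R^p$.

*Step 1: a static problem.* Take $g(t_f)=M$ and $d(t_f)=\eta$, with all other samples zero. An experiment reveals only $Mu(0)$. Moreover,

$$
u^\star(0)=-(I+M'M)^{-1}M'\eta,\qquad J(0)-J(u^\star)\le\tfrac12|M'\eta|^2 .
$$

The Hessian of $J$ is at least the identity. So for $\|M\|\le\kappa\le\gamma$, condition (9) implies

$$
\mathbb E|\hat u(0)+M'\eta|^2\le(\sqrt\varepsilon+\kappa^2)^2|M'\eta|^2. \tag{10}
$$

*Step 2: a Gaussian prior.* For a subspace $\mathcal W\subset\mathcal V$, put $Z=\{M'\eta:M\in\mathcal W\}$ and $\nu=\nu(\mathcal W)=\dim Z$. Let $\mathcal W_0$ be the kernel of $M\mapsto M'\eta$ on $\mathcal W$, and let $T:Z\to\mathcal W$ be a linear right inverse of this map. For $\theta,\Lambda>0$, draw

$$
M=\theta(Tz+\Lambda W),
$$

where $z\in Z$ and $W\in\mathcal W_0$ are independent standard Gaussian vectors. Then $M'\eta=\theta z$. For $M$ outside the gain bound, extend the method arbitrarily.

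Each query is a function of the seed and earlier answers. Condition on the seed, the queries $X\in\mathbb R^{m\times N}$ and the answers. The pair $(z,W)$ remains Gaussian, and its covariance is the orthogonal projector onto

$$
\{(z,W):(Tz+\Lambda W)X=0\}.
$$

Let $\Sigma_X\preceq I$ be the $z$-block of this projector, and put $\hat z=-\hat u(0)/\theta$. A centered ball has the largest Gaussian measure among its translates (Anderson's inequality). Since the centered Gaussian has fourth moment at most $3\nu^2$, for every $c>0$ we get

$$
\mathbb E\min\{|\hat z-z|^2,c\}\ge\inf_X\operatorname{tr}\Sigma_X-3\nu^2/c .
$$

By (10), the left side is at most $(\sqrt\varepsilon+\kappa^2)^2\nu+c\,\mathbb P(\|M\|>\kappa)$. Let $\theta\to0$, then $c\to\infty$ and $\kappa\to0$. This gives

$$
\inf_X\operatorname{tr}\Sigma_X\le\varepsilon\nu\qquad\text{for every }\Lambda. \tag{11}
$$

*Step 3: reducing the dimension.* Call a subspace $\mathcal W_1\subset\mathcal W$ *$k$-isolated in $\mathcal W$* if, for every $\delta>0$, some $X$ with $k$ columns satisfies

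$$
\operatorname{dist}(M,\mathcal W_1)\le\delta|M|\qquad\text{for all }M\in\mathcal W\text{ with }MX=0 .
$$

Use (11) to choose $\Lambda_i\to\infty$ and $X_i$ whose covariances satisfy $\operatorname{tr}\Sigma_i\le\varepsilon\nu+1/i$. Along a subsequence, the spaces $\{M\in\mathcal W:MX_i=0\}$ converge to a subspace $\mathcal W_1$. This subspace is $N$-isolated in $\mathcal W$.

Let $z=M'\eta$ with $M\in\mathcal W_1$. Then $M$ is a limit of matrices $Tz_i+W_i$ that vanish on $X_i$. The vectors $(z_i,W_i/\Lambda_i)$ lie in the ranges of the corresponding projectors and tend to $(z,0)$. Hence $z'\Sigma_iz\to|z|^2$. Summing over an orthonormal basis of these $z$ gives

$$
\nu(\mathcal W_1)\le\varepsilon\,\nu(\mathcal W).
$$

*Step 4: iteration.* If $\mathcal W$ is $k$-isolated in $\mathcal V$, then $\mathcal W_1$ is $(k+N)$-isolated in $\mathcal V$. To see this, choose $\bar X$ for $\mathcal W_1\subset\mathcal W$ with tolerance $\delta/2$, and $X_i$ for $\mathcal W\subset\mathcal V$ with tolerance $1/i$. Suppose that for every $i$ some unit $M_i\in\mathcal V$ had $M_i[X_i\ \bar X]=0$ and $\operatorname{dist}(M_i,\mathcal W_1)>\delta$. A limit point would lie in $\mathcal W$ and contradict the choice of $\bar X$.

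Start from $\mathcal V$ and apply Step 3 at most $\ell$ times. Since $\varepsilon^\ell m<1$, we reach an $\ell N$-isolated subspace on which $M'\eta=0$. As $\eta$ was arbitrary, the hypothesis of Lemma 1 holds with $k=\ell N$ for every $\delta>0$. Therefore $\underline\mu\le2\ell N$. ∎

**Remark 4 (Scope).** The systems in this lower bound have small gain, and the argument uses the relative form of (9). It gives no lower bound on the absolute excess cost.

## 6 Examples

The lower bounds on $N^\star$ below are for generic tasks, as in Theorem 2. We use the observation that an identity (3) with tolerance $\delta$ gives $|M'\eta|\le\delta|M||\eta|$ for every $M\in\mathcal V$ that vanishes on the $a+b$ columns of $[X,K_1\eta,\dots,K_b\eta]$.

### 6.1 Example 1: sparse systems

Let $\mathcal V$ consist of all matrices with a given zero pattern. Suppose that the fullest row, row $i$, has $k$ free entries. A matrix $X\in\mathbb R^{m\times k}$ with all $k\times k$ minors nonzero gives $\mu\le k$.

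Any $k-1$ vectors are annihilated by some nonzero $M\in\mathcal V$ supported on row $i$, and then $|M'\eta|=|\eta_i||M|$. Thus

$$
r=\underline\mu=\mu=k,\qquad k\le N^\star\le k+1 .
$$

With no prior structure, $k=m$. A direct method then needs as many experiments as identification.

### 6.2 Example 2: a network with non-reciprocal links

Let $p=m$, and let $\mathcal V$ consist of the matrices that are symmetric except on $q\ge1$ known disjoint pairs of ports.

**Proposition 2.** *Each of $r$, $\underline\mu$ and $\mu$ lies between $\sqrt{2q}-\frac12$ and $\sqrt{2q}+3$.*

*Proof.* Write $M=S+F$, with $S$ symmetric and $F$ skew and supported on the $q$ pairs.

Take $a=\lceil\sqrt{2q}\rceil+1$, so that $\binom a2\ge q$. Assign to each port pair a different pair of coordinate vectors of $\mathbb R^a$. Use these as the corresponding rows of $X$, and set the other rows to zero. Then $MX=0$ implies $X'FX=0$, hence $F=0$ and $M'=M$. So $\mu\le a+1$.

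Conversely, let $X$ have $k<\sqrt{2q}-\frac12$ columns, and let $\Pi$ project orthogonally onto the span of these columns and $\eta$. Since $\binom{k+1}2<q$, some admissible $F\ne0$ satisfies $\Pi F\Pi=0$. The matrix $M=F+(\Pi F-F\Pi)$ belongs to $\mathcal V$ and satisfies $M\Pi=0$ and $|M|\le3|F|$. Moreover,

$$
|M'\eta|=2|F\eta|\ge\tfrac23\min_i|\eta_i|\,|M| .
$$

This gives the lower bounds. ∎

So $N^\star=\sqrt{2q}+O(1)$, independently of $m$, while identification needs $m$ experiments. The same count of pairwise reciprocity relations underlies antenna array calibration [17].

### 6.3 Example 3: the largest structures

The last result measures how little prior knowledge can suffice. Its third part adapts the construction of Alman and Williams [18].

**Proposition 3.** *Let $p=m\ge2$.*

1. *If $\mu=1$, then $\dim\mathcal V\le m(m+1)/2$. Equality holds exactly when $\mathcal VK$ is the space of symmetric matrices for some invertible $K$.*
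2. *Let $m\to\infty$. If (3) holds with $a=o(m)$ and $\sum_j\|L_j\|\|K_j\|$ bounded, then $\dim\mathcal V\le(\frac12+o(1))m^2$.*
3. *For $m=2^n$ there are structures with $\dim\mathcal V=(1-o(1))m^2$ and $\mu=m^{o(1)}$.*

*Proof.* See Appendix A.2.

Parts 1 and 2 say that the assumption of [1] is a weakest possible prior of its kind. Part 3 shows that this changes when a subpolynomial number of experiments is allowed. For those structures, identification still takes $(1-o(1))m$ experiments.

## 7 Conclusion

Under a linear structural prior, the number of experiments that determine a generic finite-horizon linear-quadratic optimum lies between $\mu/2$ and $\mu+1$. Whenever this number is small, the system class has a generalized symmetry, and a time-reversal iteration learns the optimum.

Several questions remain open. The approximate lower bound is proved only in discrete time, in terms of $\underline\mu$, and with a logarithmic loss. We have not treated nonlinear priors or the learning of feedback gains, and we give no efficient procedure for computing $\mu$ for a general $\mathcal V$.

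## A Appendix

### A.1 Proof of Theorem 4

The right side of (6) is affine in each recorded signal separately, and $\|\frac d{dt}(H*w)\|\le c\|H\|_{H^1}\|w\|$. By independence, (8) becomes

$$
\tilde e_{k+1}=(\mathcal I-\alpha_k\mathcal H)\tilde e_k+\alpha_k\zeta_k .
$$

Conditionally on the past, $\zeta_k$ has zero mean and second moment at most $c(1+\|\tilde e_k\|^2)$. Taking expectations proves unbiasedness.

Put $E_k=\mathbb E\langle\tilde e_k,R\tilde e_k\rangle$. Since $\alpha_k\le1/(1+\gamma^2)$, we have, with a new constant $c$,

$$
E_{k+1}\le(1-\alpha_k)^2E_k+c\alpha_k^2(1+E_k).
$$

Hence $f_k=(k+k_0-1)^2E_k$ satisfies $f_{k+1}\le\big(1+c(k+k_0-1)^{-2}\big)f_k+c$. The product of these factors converges, so $f_k=O(k)$. ∎

### A.2 Proof of Proposition 3

(1) If $(a,b)=(1,0)$, then $\dim\mathcal V\le m<m(m+1)/2$. Otherwise $M'=LMK$ on $\mathcal V$. For a basis $\eta_1,\dots,\eta_m$, put

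$$
\mathcal V_t=\{M\in\mathcal V:MK\eta_i=0,\ i\le t\}.
$$

Every $M\in\mathcal V_t$ has $\eta_i'M=0$ for $i\le t$. So $\mathcal V_m=0$, and the map $M\mapsto MK\eta_{t+1}$ has rank at most $m-t$ on $\mathcal V_t$. Summing over $t$ gives the bound.

Equality forces all these ranks to be maximal, for every basis. The first step shows that $K$ is invertible. The last shows that $\mathcal VK$ contains $vv'$, where $v$ is orthogonal to $\eta_1,\dots,\eta_{m-1}$ and hence arbitrary. So $\mathcal VK$ contains all symmetric matrices, and equals that space by dimension. Conversely, if $MK$ is symmetric then $M'=(K')^{-1}MK$.

(2) Let $\kappa\ge\sum_j\|L_j\|\|K_j\|$. Define on $\mathbb R^{m\times m}$

$$
\mathcal Z(M)=\Big(\sum_jL_jMK_j\Big)',\qquad
\mathcal P_\pm=\mathcal I-\frac{(\mathcal I\mp\mathcal Z)^*(\mathcal I\mp\mathcal Z)}{(1+\kappa)^2}.
$$

Then $0\preceq\mathcal P_\pm\preceq\mathcal I$. The operator $\mathcal P_+$ fixes $\{M\in\mathcal V:MX=0\}$, so $\dim\mathcal V\le am+\operatorname{tr}\mathcal P_+^n$ for all $n$.

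No $M\ne0$ satisfies both $|M-\mathcal ZM|<|M|$ and $|M+\mathcal ZM|<|M|$. Hence $\mathcal P_+$ and $\mathcal P_-$ together have at most $m^2$ eigenvalues above $1-(1+\kappa)^{-2}$, and

$$
\operatorname{tr}\mathcal P_+^n+\operatorname{tr}\mathcal P_-^n\le m^2+2m^2e^{-n/(1+\kappa)^2}.
$$

Only words of odd length in $\mathcal Z,\mathcal Z^*$ survive in $\mathcal P_+^n-\mathcal P_-^n$. Such a word of length $l$ is a sum of maps $M\mapsto LM'K$ with $\sum\|L\|\|K\|\le\kappa^l$. Each of these maps has trace $\operatorname{tr}(L'K)$, of modulus at most $m\|L\|\|K\|$. Summing over the expansion gives

$$
\operatorname{tr}\mathcal P_+^n-\operatorname{tr}\mathcal P_-^n\le2^{n+1}m .
$$

Add the two inequalities and take $n=\lfloor\frac12\log_2m\rfloor$.

(3) Let $\sigma_x=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $\sigma_z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}$ and $Y=\sigma_x\sigma_z$. The $n$-fold Kronecker products of $I,\sigma_x,\sigma_z,Y$ form a basis of $\mathbb R^{m\times m}$. Transposition multiplies a basis element by $(-1)^\omega$, where $\omega$ is its number of factors $Y$.

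On one factor, the projector onto $Y$ is

$$
M\mapsto\tfrac14\big(M-\sigma_xM\sigma_x-\sigma_zM\sigma_z+YMY'\big).
$$

So the operator $\Omega$ that multiplies each basis element by $\omega$ is a combination of $3n+1$ two-sided multiplications, one of which is the identity.

Let $\mathcal V$ be spanned by the elements with $|\omega-n/4|\le n^{3/4}$. By Hoeffding's inequality, $\dim\mathcal V\ge(1-2e^{-2\sqrt n})m^2$. Interpolating $(-1)^\omega$ on this range expresses transposition on $\mathcal V$ as a polynomial in $\Omega$ of degree at most $2n^{3/4}$. Thus $\mu\le(3n+1)^{2n^{3/4}}=m^{o(1)}$. ∎
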